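\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Cq}{\mathcal C_q}
\newcommand{\En}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{Theor}{Theorem}
\newtheorem{Lemm}{Lemma}
\newtheorem{Cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{Remar}{Remark}
\begin{document}

\begin{center}
{\Large On the Pure Greedy Algorithm for redundant frames:\\
a nonlinear Wiener lemma and a growth dichotomy.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We prove that the Pure Greedy Algorithm converges at the optimal rate in every frame whose Gram matrix has a summable envelope on a group of polynomial growth, however large the cumulative coherence is. This covers all Gabor frames with a window in Feichtinger's algebra. On every other finitely generated group, and for wavelet frames, the worst-case exponent is $0.182\ldots$, the same as for arbitrary dictionaries.
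\end{abstract}

\paragraph*{Introduction.}
Throughout, $H$ is a separable real or complex Hilbert space, and a dictionary $\D$ is a family of unit vectors with dense span. We study the following algorithm, also called matching pursuit \cite{MZ}.

{\sc Pure Greedy Algorithm (PGA)} {\it Start from $f_0=f\in H$. At step $m\ge1$ choose $g_m\in\D$ maximizing $|\ip{f_{m-1}}{g}|$, and put}
\[
c_m=\ip{f_{m-1}}{g_m},\qquad f_m=f_{m-1}-c_mg_m .
\]
In the weak version, with a fixed $t\in(0,1]$, one only requires
\begin{equation}\label{weak}
|c_m|\ge t\sup_{g\in\D}|\ip{f_{m-1}}{g}|.
\end{equation}
Our upper estimates hold for every such choice of the $g_m$. Our lower estimates concern the PGA itself and hold however ties are broken. In all cases $\|f_m\|^2=\|f_{m-1}\|^2-|c_m|^2$.

Let $\A_0(\D)$ be the linear span of $\D$. For $0<p<2$ let $|f|_p$ be the infimum of all $M$ such that $f$ is a limit of finite sums $\sum\gamma_gg$, over distinct elements of $\D$, with $\sum|\gamma_g|^p\le M^p$. Put $\A^p(\D)=\{f:|f|_p<\infty\}$. For an orthonormal basis the PGA gives $\|f_m\|\le C|f|_pm^{1/2-1/p}$, and this exponent cannot be improved. As in \cite{L}, we call it the optimal rate. For general dictionaries the PGA is much slower.

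\medskip
\noindent{\bf Theorem A} (Sil'nichenko \cite{S}; Klusowski and Siegel \cite{KS}). {\it There is a number $\alpha_*=0.182\ldots$ with the following properties. If $\alpha<\alpha_*$, then $\|f_m\|=O(m^{-\alpha})$ for every $\D$ and every $f\in\A^1(\D)$. If $\alpha>\alpha_*$, there are a dictionary $\D$ in a real Hilbert space, $f\in\A^1(\D)$ and $c>0$ such that $\|f_m\|\ge c(m+1)^{-\alpha}$ for all $m\ge0$, and at each step the maximizer is unique up to sign.}

\medskip
The uniqueness is expressed by the strict inequalities in \cite[Proposition~1]{KS}. Livshitz studied the effect of Tropp's cumulative coherence \cite{Tr},
\[
\mu_1(\D)=\sup_{g\in\D}\ \sum_{h\in\D,\ h\ne g}|\ip gh| .
\]

\noindent{\bf Theorem B} (Livshitz \cite{L}). {\it If $\mu_1(\D)<1/3$, the PGA has the optimal rate on $\A^p(\D)$ for $1\le p<2$. On the other hand, there are $\D$ with $\mu_1(\D)<\infty$, $f\in\A_0(\D)$ and $\beta,c>0$ such that $\|f_m\|\ge cm^{-1/2+\beta}$.}

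\medskip
A dictionary with $\mu_1(\D)<1$ is a Riesz basis. So the first statement says nothing about redundant dictionaries, for which the PGA was designed. Gabor and wavelet frames typically have $1\le\mu_1(\D)<\infty$, and the second statement shows that finiteness alone is not enough. Other estimates, for quasiorthogonal dictionaries \cite{T} or under sparse eigenvalue bounds \cite{LSK}, have exponents that deteriorate with the constants of the dictionary. We show that for frames the deciding property is the growth of the index set.

Let $\Gamma$ be a finitely generated group with identity $e$, and let $0<q\le1$. We call $\D$ {\it $q$-localized over $\Gamma$} if each $g\in\D$ has a location $x(g)\in\Gamma$ and
\begin{equation}\label{loc}
|\ip gh|\le a\big(x(g)^{-1}x(h)\big),\qquad g,h\in\D,
\end{equation}
for some $a\in\ell^q(\Gamma)$. We may assume that $a(k)=a(k^{-1})$. We call $\D$ a {\it $q$-localized frame} if in addition the number of elements at each location is bounded and
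\[
A\|h\|^2\le\sum_{g\in\D}|\ip hg|^2\le B\|h\|^2,\qquad h\in H,
\]
with $0<A\le B<\infty$. This is the usual notion of localization in frame theory \cite{G04,FG}, and it implies $\mu_1(\D)<\infty$. A frame is {\it $\Gamma$-invariant} if it is an indexed family $\{\pi(x)\varphi_i:x\in\Gamma,\ 1\le i\le n\}$, where $\pi$ is a unitary or projective unitary representation. Such a frame, with $\pi(x)\varphi_i$ located at $x$, is $1$-localized if and only if $\mu_1(\D)<\infty$.

\begin{Theor}\label{T1}
Let $\Gamma$ have polynomial growth (for example, $\Gamma=\Z^d$), let $\D$ be a $q$-localized frame over $\Gamma$, and let $q\le p<2$. There is $C=C(\D,p,t)$ such that for all $f\in H$ and $m\ge1$
\[
C^{-1}|f|_p\le\Big(\sum_{l\ge1}|c_l|^p\Big)^{1/p}\le C|f|_p,\qquad
\|f_m\|\le C|f|_p\,m^{1/2-1/p}.
\]
In particular, the PGA has the optimal rate on $\A^p(\D)$, $1\le p<2$, for every $\Gamma$-invariant frame with $\mu_1(\D)<\infty$.
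\end{Theor}

Thus the greedy expansion is within a constant factor of the sparsest one. The rate was known for thresholding the coefficients in the canonical dual frame \cite{G04}. The PGA attains it without knowing the dual frame.

Theorem~\ref{T1} follows from a pointwise estimate, in which a location may carry infinitely many elements. Write $x_m=x(g_m)$ and
\[
h^*(x)=\sup\{|\ip hg|:\ g\in\D,\ x(g)=x\},\qquad \sup\emptyset=0.
\]

\begin{Theor}\label{T2}
Let $\Gamma$ have polynomial growth. Let $\D$ be $q$-localized over $\Gamma$ and contain a frame with a bounded number of elements at each location. There is $\kappa\in\ell^q(\Gamma)$, depending only on $\D$, $q$ and $t$, such that for all $f\in H$ and $x\in\Gamma$
\begin{equation}\label{point}
\Big(\sum_{m:\,x_m=x}|c_m|^q\Big)^{1/q}\le\sum_{y\in\Gamma}\kappa(x^{-1}y)f^*(y).
\end{equation}
For $q\le p<2$ one has $\|(c_m)\|_p\asymp\|f^*\|_p$ and $\|f_m\|\le C\|f^*\|_p\,m^{1/2-1/p}$.
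\end{Theor}

Wiener's lemma says that the inverse of a convolution-dominated matrix is dominated by a convolution. Inequality \eqref{point} says the same about the discontinuous map that sends $f$ to its greedy coefficients. As an application, let $M^p$ denote the modulation spaces on $\R^d$; the space $M^1$ is Feichtinger's algebra.

\begin{Cor}\label{C1}
Let $\varphi\in M^1$, $\|\varphi\|_{L^2}=1$, and $\D=\{e^{2\pi i\xi\cdot s}\varphi(s-y):(y,\xi)\in\Lambda\}$, where $\Lambda\subset\R^{2d}$. Suppose that $\D$ contains a frame for $L^2(\R^d)$; the case $\Lambda=\R^{2d}$ is allowed. Then for $1\le p<2$ and $f\in M^p$
\[
\|(c_m)\|_p\le C\|f\|_{M^p},\qquad \|f_m\|_{L^2}\le C\|f\|_{M^p}\,m^{1/2-1/p}.
\]
If $\varphi$ is a Schwartz function, this holds for all $0<p<2$.
\end{Cor}

Without polynomial growth, localization gives no gain at all in the worst-case exponent. The next theorem is also the sharp form of the second half of Theorem~B.

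\begin{Theor}\label{T3}
Let $\alpha>\alpha_*$. In each of the following settings there are a frame $\D$ with $\mu_1(\D)<\infty$, an element $f\in\A_0(\D)$ and $c>0$ such that $\|f_m\|\ge cm^{-\alpha}$ for all $m\ge1$.

{\rm(a)} $\Gamma$ is any finitely generated group not of polynomial growth, and $\D$ is a $q$-localized frame over $\Gamma$ for every $q\in(0,1]$.

{\rm(b)} $\Gamma$ is any finitely generated group containing a free semigroup on two generators, and $\D$ is $\Gamma$-invariant.

{\rm(c)} $\psi\in L^2(\R)$ is any orthonormal wavelet, and $\D=\{2^{j/2}\varphi_l(2^j\cdot-k):j,k\in\Z,\ 1\le l\le n\}$, where each $\varphi_l$ is a finite linear combination of the wavelets $\psi_{j,k}$.
\end{Theor}

\begin{Cor}\label{C2}
Let $\Gamma$ be infinite and finitely generated. Let $\alpha(\Gamma)$ be the supremum of all $\alpha$ such that the PGA gives $\|f_m\|=O(m^{-\alpha})$ for every $1$-localized frame $\D$ over $\Gamma$ and every $f\in\A^1(\D)$. Then
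\[
\alpha(\Gamma)=\begin{cases}1/2&\text{if $\Gamma$ has polynomial growth,}\\ \alpha_*=0.182\ldots&\text{otherwise.}\end{cases}
\]
If $\Gamma$ is linear or elementary amenable, the same is true with $\Gamma$-invariant frames of finite cumulative coherence in place of $1$-localized frames.
\end{Cor}

We do not know whether the frame in Theorem~\ref{T3}(a) can always be made invariant.

The linear theory has the same dividing line. Wiener's lemma for convolution-dominated matrices holds on groups of polynomial growth by Fendler, Gr\"ochenig and Leinert \cite{FGL}. Its scalar form fails on groups with infinite conjugacy classes by a theorem of Omland (see \cite{RS}), which we do not use. Our embedding of a tree in a group uses the switching elements of \cite{FHTV}. The value $\alpha_*$ enters only through Theorem~A. The new steps are a bound for repeated visits to one location (Lemma~\ref{Lvisit}), the reduction of a greedy run to an accretive linear system on $\Gamma$, and the conversion of a slowly converging run into a branching one (Lemmas~\ref{Lblock} and~\ref{Ltree}).

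\paragraph*{Properties of groups of polynomial growth.}
Until the end of the proof of Theorem~\ref{T1}, $\Gamma$ has polynomial growth. By Gromov's theorem \cite{Gr} it has a normal nilpotent subgroup $Z_1$ of finite index. Putting $Z_{i+1}=[Z_1,Z_i]$ we get a chain of normal subgroups
\begin{equation}\label{chain}
\Gamma=Z_0\supset Z_1\supset\dots\supset Z_s=\{e\}.
\end{equation}
Each factor $Z_i/Z_{i+1}$ is finite or finitely generated abelian, and $\Gamma$ acts on it by conjugation with finite orbits. Hence each factor has a word length that is invariant under conjugation by $\Gamma$ and whose balls grow polynomially. We use only this property of the chain.

Consider matrices $X=(X_{xy})_{x,y\in\Gamma}$ whose entries are square blocks of a fixed size. Let $\|X\|$ be the operator norm on $\ell^2$. Let $X_k$ be the $k$-th diagonal of $X$, which keeps the entries with $x^{-1}y=k$. Let $\Cq$ be the complete algebra of matrices with
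\[
\Phi(X):=\sum_{k\in\Gamma}\|X_k\|^q<\infty .
\]
The next lemma is known for $q=1$ \cite{FGL}; for $q<1$ and $\Gamma=\Z^d$ see \cite{GPT}. We include a proof to cover all cases. It applies the splitting idea of Newman \cite{New} along the chain \eqref{chain}.

\begin{Lemm}\label{Lrad}
If $X\in\Cq$, then $\lim_n\Phi(X^n)^{1/n}\le\|X\|^q$.
\end{Lemm}

\begin{proof}
For $S\subset\Gamma$ put $X_S=\sum_{k\in S}X_k$. For a normal subgroup $Z$ put
\[
\Phi_Z(X)=\sum_{C\in\Gamma/Z}\|X_C\|^q,\qquad r_Z(X)=\lim_n\Phi_Z(X^n)^{1/n}.
\]
The functional $\Phi_Z\le\Phi$ is countably subadditive and submultiplicative. Also $\|X_C\|\le\|X\|$, because $X_C=\sum_{C'\in\Gamma/Z}1_{C'}X1_{C'C}$. Since $r_\Gamma(X)\le\|X\|^q$, it suffices to prove $r_{Z'}\le r_Z$ for consecutive terms $Z\supset Z'$ of \eqref{chain}.

Let $Y\in\Cq$ and $\varepsilon>0$. Choose a finite $F\subset\Gamma$ with $\sum_{k\notin F}\|Y_k\|^q\le\varepsilon$. Split $Y$ into the pieces $Y_{C\cap F}$, $C\in\Gamma/Z$, and $Y_k$, $k\notin F$. The $q$-th powers of their norms add up to at most $\Phi_Z(Y)+2\varepsilon$.

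There is a ball $O\subset Z/Z'$ such that the indices of the nonzero diagonals of each piece lie, modulo $Z'$, in a translate of $O$. As $O$ is conjugation invariant, those of a product of $n$ pieces lie in a translate of $O^n$. So $\Phi_{Z'}$ of such a product is at most $\#(O^n)$ times the product of the $q$-th powers of the norms. Summing over all products gives
\[
\Phi_{Z'}(Y^n)\le\#(O^n)\,(\Phi_Z(Y)+2\varepsilon)^n .
\]
Since $\#(O^n)$ grows polynomially, $r_{Z'}(Y)\le\Phi_Z(Y)$. Taking $Y=X^j$ and letting $j\to\infty$ gives $r_{Z'}(X)\le r_Z(X)$.
\end{proof}

Consequently, if $X\in\Cq$ and $\|X\|<1$, every power series in $X$ with bounded coefficients converges in $\Cq$.

\begin{Lemm}\label{Linv}
{\rm(i)} If $M\in\Cq$ and $\re\ip{M\xi}{\xi}\ge\delta\|\xi\|^2$ for some $\delta>0$ and all $\xi$, then $M^{-1}\in\Cq$.

{\rm(ii)} If $G\in\Cq$ is self-adjoint with spectrum in $\{0\}\cup[A,B]$, $A>0$, then the orthogonal projection $P$ onto its range and the matrix $(G+I-P)^{-1}$ belong to $\Cq$.

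{\rm(iii)} For every nonnegative $a\in\ell^q(\Gamma)$ there is $\kappa_0\in\ell^q(\Gamma)$ with the following property. If $F\subset\Gamma$ is finite and a scalar matrix $M=(M_{xy})_{x,y\in F}$ satisfies $|M_{xy}|\le a(x^{-1}y)$ and $\re\ip{M\xi}\xi\ge\frac12\|\xi\|^2$ for all $\xi$, then $|(M^{-1})_{xy}|\le\kappa_0(x^{-1}y)$.
\end{Lemm}

\begin{proof}
(i) For small $\varepsilon>0$ we have $\|I-\varepsilon M\|<1$, so the Neumann series applies.

(ii) For large $n$ the spectrum of $V=I-2(I-G/B)^n$ lies in $\{-1\}\cup[\frac12,1]$. Hence $\|I-V^2\|<1$, and $P=\frac12(I+V(V^2)^{-1/2})\in\Cq$ by the binomial series. Now apply (i) to $G+I-P$.

(iii) For finite $\Gamma$ take $\kappa_0=2$. Otherwise choose, for each finite $F$, a countable dense set of such matrices. Left translations preserve $x^{-1}y$, so we may translate the index sets of all these matrices to make them disjoint. Form their direct sum, and put $1$ on the rest of the main diagonal. By (i) the inverse of this matrix lies in $\Cq$. Let $\kappa_0(k)$ be the norm of its $k$-th diagonal. The claim holds for the chosen matrices, and by continuity for all.
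\end{proof}

We also need a summable weight that varies slowly at every point. For a nonnegative $b\in\ell^1(\Gamma)$ put
\[
(\mathcal L_bw)(x)=w(x)-\sum_{k\in\Gamma}b(k)\,|w(xk)-w(x)|.
\]

\begin{Lemm}\label{Lweight}
There is a nonnegative $w\in\ell^1(\Gamma)$ with $\mathcal L_bw\ge\delta_e$.
\end{Lemm}

\begin{proof}
We use induction on the length $s$ of \eqref{chain}. For $s=0$ take $w=1$. For $s\ge1$ let $Z=Z_{s-1}$ and $\bar b(C)=\sum_{k\in C}b(k)$. Let $\bar w$ be the weight given by the induction hypothesis for $\bar b$ on $\Gamma/Z$.

For $\eta>0$ put $\omega(z)=\exp(-\eta|z|)$ on $Z$ and $\omega=0$ off $Z$. Then $\omega\in\ell^1$ and $\omega(xy)=\omega(yx)$. Write $\omega_\gamma(x)=\omega(\gamma^{-1}x)$. Fix representatives $\gamma_C\in C$ with $\gamma_Z=e$, and set
\[
w_0=\sum_{C\in\Gamma/Z}\bar w(C)\,\omega_{\gamma_C}.
\]
For $x\in C$ and $k\in\Gamma$ we have $w_0(xk)=\bar w(Ck)\,\omega_{\gamma(C,k)}(x)$, where $\gamma(C,k)=\gamma_{Ck}k^{-1}\in C$. Moreover,
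\[
|\omega_{\gamma(C,k)}-\omega_{\gamma_C}|\le\varepsilon(C,k)\,(\omega_{\gamma(C,k)}+\omega_{\gamma_C}),\qquad
\varepsilon(C,k)=\min\{1,\eta|\gamma_C^{-1}\gamma(C,k)|\}.
\]
Put
\[
\beta=\sum_{C,k}b(k)\,\bar w(Ck)\,\varepsilon(C,k)\,(\delta_{\gamma(C,k)}+\delta_{\gamma_C}),
\]
and write $\beta*\omega=\sum_\gamma\beta(\gamma)\omega_\gamma$. By the triangle inequality,
\[
\mathcal L_bw_0\ge\sum_C(\mathcal L_{\bar b}\bar w)(C)\,\omega_{\gamma_C}-\beta*\omega\ge\omega-\beta*\omega .
\]
Since $\sum_{C,k}b(k)\bar w(Ck)<\infty$, dominated convergence gives $\|\beta\|_1\to0$ as $\eta\to0$. Fix $\eta$ with $\|\beta\|_1<1$, and let $R=\sum_{n\ge0}\beta^{*n}$. The operator $\mathcal L_b$ is superadditive, positively homogeneous and commutes with left translations. Therefore $w=R*w_0$ satisfies
\[
\mathcal L_bw\ge R*\mathcal L_bw_0\ge R*(\delta_e-\beta)*\omega=\omega\ge\delta_e .\qedhere
\]
\end{proof}

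\paragraph*{Properties of greedy expansions in localized dictionaries.}
Let $\D$ be as in Theorem~\ref{T2}, and let the frame contained in it have at most $n_0$ elements at each location. Let $Th(x)$ be the $n_0$-vector of inner products of $h$ with the frame elements at $x$, padded with zeros. The Gram matrix $G=TT^*$ lies in $\Cq$ and has spectrum in $\{0\}\cup[A,B]$. By Lemma~\ref{Linv}(ii), $W=(G+I-P)^{-1}\in\Cq$. Since $WT=T(T^*T)^{-1}$,
\begin{equation}\label{dual}
T^*WT=I .
\end{equation}
Constants below do not depend on $f$ or on the choice of the $g_m$. If $c_m=0$, then $f_{m-1}=0$ and we stop the algorithm, taking all later coefficients and residuals to be zero.

\begin{Lemm}\label{Lvisit}
There is $K>1$ such that for all $n\ge1$ and $x\in\Gamma$
\begin{equation}\label{visit}
\sum_{m\ge n,\ x_m=x}|c_m|^2\le K|c_n|^2 .
\end{equation}
Let $\sigma(x)$ be the modulus of the first coefficient taken at the location $x$, or $0$ if there is none. Then for every $r>0$
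\begin{equation}\label{first}
\Big(\sum_{m:\,x_m=x}|c_m|^r\Big)^{1/r}\le C_r\,\sigma(x).
\end{equation}
\end{Lemm}

\begin{proof}
Define an energy density by $\En_h(y)=\re\ip{WTh(y)}{Th(y)}$. It need not be positive, but $\sum_y\En_h(y)=\|h\|^2$ by \eqref{dual}. Since $W\in\Cq$, \eqref{weak} gives
\begin{equation}\label{sup}
\|Tf_{m-1}\|_\infty+\|WTf_{m-1}\|_\infty\le C|c_m| .
\end{equation}
By \eqref{loc} there is $a'\in\ell^1(\Gamma)$ such that $|Tg(y)|+|WTg(y)|\le a'(x(g)^{-1}y)$ for all $g\in\D$. Put $\Delta_m=\En_{f_{m-1}}-\En_{f_m}$ and substitute $f_m=f_{m-1}-c_mg_m$. Each of the three resulting terms contains $c_mTg_m(y)$ or $c_mWTg_m(y)$, and its other factor is $O(|c_m|)$. Hence, for a fixed $b\in\ell^1(\Gamma)$,
\[
|\Delta_m(y)|\le|c_m|^2\,b(x_m^{-1}y),\qquad\sum_y\Delta_m(y)=|c_m|^2 .
\]
Take $w$ from Lemma~\ref{Lweight}. Adding and subtracting $w(x^{-1}x_m)$, we get
\[
\sum_yw(x^{-1}y)\Delta_m(y)\ge|c_m|^2\,(\mathcal L_bw)(x^{-1}x_m)\ge|c_m|^2\,\delta_e(x^{-1}x_m).
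\]
Sum over $n\le m\le n'$. The left side telescopes, and by \eqref{sup} its sum is at most $C\|w\|_1(|c_n|^2+|c_{n'+1}|^2)$. Since $\sum|c_m|^2\le\|f\|^2$, letting $n'\to\infty$ proves \eqref{visit}.

Let $\sigma_1,\sigma_2,\ldots$ be the moduli of the successive coefficients taken at $x$, and let $S_j=\sum_{i\ge j}\sigma_i^2$. By \eqref{visit}, $S_j\le K\sigma_j^2$, so $S_{j+1}\le(1-1/K)S_j$. Thus $\sigma_j^2\le K(1-1/K)^{j-1}\sigma_1^2$, which gives \eqref{first}.
\end{proof}

\paragraph{Proof of Theorem~\ref{T2}.}
Fix $n$ with $c_n\ne0$. Let $F=\{x_1,\ldots,x_n\}$ and
\[
U(x)=\Big(\sum_{m\le n,\ x_m=x}|c_m|^2\Big)^{1/2},\qquad x\in F.
\]
Then $\sigma(x)\le U(x)$, and \eqref{first} gives
\begin{equation}\label{l1l2}
\sum_{m\le n,\ x_m=x}|c_m|\le C_1U(x).
\end{equation}
By the definition of the algorithm, the coefficients solve the triangular system
\begin{equation}\label{tri}
\sum_{l\le m}c_l\ip{g_l}{g_m}=\ip f{g_m},\qquad m\le n .
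\end{equation}
We compress it to a system indexed by $F$. Put
\[
M_{xy}=\frac1{U(x)U(y)}\sum_{\substack{l\le m\le n\\ x_m=x,\ x_l=y}}c_l\,\overline{c_m}\,\ip{g_l}{g_m},\qquad x,y\in F.
\]
By \eqref{loc} and \eqref{l1l2}, $|M_{xy}|\le C_1^2a(x^{-1}y)$. By \eqref{tri} and \eqref{l1l2},
\[
|(MU)(x)|=\frac1{U(x)}\Big|\sum_{m\le n,\ x_m=x}\overline{c_m}\,\ip f{g_m}\Big|\le C_1f^*(x).
\]
Given a vector $\xi$ on $F$, put $z_m=c_m\xi(x_m)/U(x_m)$. Then $\sum_{m\le n}|z_m|^2=\|\xi\|^2$, and
\[
\re\ip{M\xi}\xi=\re\sum_{l\le m\le n}z_l\overline{z_m}\ip{g_l}{g_m}
=\frac12\sum_{m\le n}|z_m|^2+\frac12\Big\|\sum_{m\le n}z_mg_m\Big\|^2\ge\frac12\|\xi\|^2 .
\]
The matrix $M$ depends on $f$ and on the run, but Lemma~\ref{Linv}(iii) bounds its inverse independently of both. Hence
\[
\sigma(x)\le U(x)\le C_1\sum_y\kappa_0(x^{-1}y)f^*(y),\qquad x\in F.
\]
As $n$ is arbitrary, \eqref{first} with $r=q$ yields \eqref{point}.

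Let $q\le p\le2$. Convolution with an element of $\ell^q$ is bounded on $\ell^p$, so \eqref{point} gives $\|(c_m)\|_p\le C\|f^*\|_p$. Conversely, $\|f_m^*\|_\infty\le|c_{m+1}|/t\to0$, so $\ip fg=\sum_mc_m\ip{g_m}g$ for every $g\in\D$. By \eqref{loc} and \eqref{first},
\[
f^*(y)\le C_1\sum_xa(x^{-1}y)\sigma(x),
\]
and therefore $\|f^*\|_p\le C\|\sigma\|_p\le C\|(c_m)\|_p$.

Apply the last estimate with $p=2$ to $f_m$ in place of $f$. With the lower frame bound it gives $\|f_m\|^2\le C\sum_{l>m}|c_l|^2$. By \eqref{visit}, $|c_l|^2\le K|c_n|^2$ whenever $l\ge n$. So for $l>m$ we have $m|c_l|^p\le K^{p/2}\|(c_n)\|_p^p$, and for $q\le p<2$
\[
\|f_m\|^2\le C\sup_{l>m}|c_l|^{2-p}\,\|(c_n)\|_p^p\le C\,m^{1-2/p}\|f^*\|_p^2 .\qquad\square
\]

\paragraph{Proof of Theorem~\ref{T1}.}
By Theorem~\ref{T2} it is enough to show that $|f|_p\asymp\|f^*\|_p$. For a finite sum $f=\sum\gamma_gg$ we have
\[
f^*(y)\le\sum_xa(x^{-1}y)\sum_{x(g)=x}|\gamma_g|.
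\]
The inner sums have at most $n_0$ terms, so $\|f^*\|_p\le C\|\gamma\|_p$. Fatou's lemma extends this to $\|f^*\|_p\le C|f|_p$ for all $f$. Conversely, $f=T^*(WTf)$ by \eqref{dual}, and hence $|f|_p\le C\|WTf\|_p\le C\|f^*\|_p$. $\square$

\paragraph{Proof of Corollary~\ref{C1}.}
Locate each element of $\D$ at the integer part of $(y,\xi)$ in $\Z^{2d}$. Let $V_\varphi f$ be the short-time Fourier transform. We use the standard estimate
\[
\Big(\sum_{k\in\Z^{2d}}\ \sup_{k+[0,1]^{2d}}|V_\varphi f|^p\Big)^{1/p}\le C\|f\|_{M^p}.
\]
It holds for $\varphi\in M^1$ and $p\ge1$ \cite[Theorem~12.2.1]{G01}, and for Schwartz $\varphi$ and all $p>0$ \cite{GS}. It gives $\|f^*\|_p\le C\|f\|_{M^p}$. With $f=\varphi$ it shows that $\D$ is $1$-localized, and $q$-localized for every $q$ if $\varphi$ is a Schwartz function. Two elements with sufficiently close parameters have inner product at least $1/2$ in modulus, so the upper frame bound limits the number of frame elements at each location. Now apply Theorem~\ref{T2}. $\square$

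\paragraph*{A branching construction.}
From now on the scalars are real, and $\alpha>\alpha_*$ is fixed. We first build a finite block in which the PGA turns one input vector into $N$ orthogonal output vectors. A parameter $\tau$ controls how strongly the block is coupled to its outputs.

\begin{Lemm}\label{Lblock}
There is $\tau_0\in(0,\frac12]$ such that for every sufficiently large $N$ one can find a finite-dimensional Euclidean space $E$, orthonormal vectors $u,u_1,\ldots,u_N\in E$, numbers $\theta>0$ and $\rho\in[2N^{-\alpha}/\tau_0,1]$, and sets $\B_\tau\subset E$ of unit vectors, $0<\tau\le\tau_0$, of bounded cardinality, with the following properties.

{\rm(i)} $\sum_i|\ip g{u_i}|\le\tau$ for every $g\in\B_\tau$.

{\rm(ii)} Every run of the PGA with respect to $\B_\tau$ that starts from $u$ reaches the final vector $\tau\rho N^{-1/2}\sum_iu_i$ in finitely many steps.

{\rm(iii)} Put $S(h)=\max_{g\in\B_\tau}|\ip hg|$. Every residual $h$ preceding the final vector satisfies
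\[
\theta\|h\|\le S(h),\qquad\tau_0|\ip hu|<S(h),\qquad|\ip h{u_i}|<S(h),\quad 1\le i\le N .
\]
\end{Lemm}

\begin{proof}
Take the example of Theorem~A for some $\alpha'\in(\alpha_*,\alpha)$, normalized by $\|f\|=1$. Let $f_k$ and $g_k$ be its residuals and selected elements, and let $s_k=|c_{k+1}|$ be the largest correlation of $f_k$ with that dictionary. Put $K_0=|f|_1\ge1$ and $\tau_0=1/(2K_0)$. Then
\begin{equation}\label{input}
|\ip{f_k}f|\le K_0s_k .
\end{equation}
Let $\eta=\frac{\sqrt3}2N^{-1/2}$, and let $n$ be the first index with $s_n<\eta\|f_n\|$. For $k\le n$ we have
\[
c^2(k+1)^{-2\alpha'}\le\|f_k\|^2\le(1-\eta^2)^k .
\]
So $n$ exists and $n\le CN\log N$. Hence $\rho:=\|f_n\|/2\ge2N^{-\alpha}/\tau_0$ for large $N$.

Let $E_0=\operatorname{span}\{f,g_1,\ldots,g_n\}$, $E=E_0\oplus\R^{N-1}\oplus\R^{2N}$ and $u=f$. Choose an orthonormal basis $v_1,\ldots,v_N$ of $\R f_n\oplus\R^{N-1}$ such that
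\[
f_n=\lambda\sum_iv_i,\qquad\lambda=N^{-1/2}\|f_n\| .
\]
The projection of each $v_i$ onto $E_0$ is $N^{-1/2}f_n/\|f_n\|$. Let $y_1,u_1,\ldots,y_N,u_N$ be an orthonormal basis of $\R^{2N}$. Define unit vectors
\[
w_i=\tfrac12v_i+\sqrt{\tfrac34-\tau^2}\;y_i+\tau u_i,\qquad
d_i=\tfrac2{\sqrt3}\big(v_i-\tfrac12w_i\big),\qquad
d_i'=\frac{w_i-\tau u_i}{\sqrt{1-\tau^2}},
\]
and let $\B_\tau$ consist of $g_1,\ldots,g_n$ and all $d_i,d_i'$. The only nonzero inner products in (i) are $\ip{d_i}{u_i}=-\tau/\sqrt3$, so (i) holds. Direct calculation, using $\tau\le\frac12$, gives
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|ccc}
h_i&\ip{h_i}{d_i}&\ip{h_i}{d_i'}&\ip{h_i}{v_i}\\ \hline
v_i&\frac{\sqrt3}2&\frac1{2\sqrt{1-\tau^2}}\le\frac1{\sqrt3}&1\\
\frac12w_i&0&\frac12\sqrt{1-\tau^2}\in\big[\frac{\sqrt3}4,\frac12\big]&\frac14\\
\frac\tau2u_i&-\frac{\tau^2}{2\sqrt3}&0&0
\end{array}
\]

{\it First stage.} Let $h=f_k$ with $k<n$. Since $s_k/\|f_k\|\ge\eta>s_n/\|f_n\|$, the vectors $f_k$ and $f_n$ are not proportional. Hence $|\ip h{v_i}|<N^{-1/2}\|h\|$. As $h$ is orthogonal to $y_i$ and $u_i$, its correlations with $d_i$ and $d_i'$ are less than $\eta\|h\|\le s_k$. So the PGA passes to $f_{k+1}$. Property (iii) holds with $\theta=\eta/2$, by \eqref{input} and $\ip h{u_i}=0$.

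{\it Second stage.} Starting from $f_n$, we claim that each residual up to the final one has the form
\[
h=\lambda\sum_ih_i,\qquad h_i\in\{v_i,\ \tfrac12w_i,\ \tfrac\tau2u_i\}.
\]
The projection of such an $h$ onto $E_0$ is $\gamma f_n$, where $\gamma=\frac1N\sum_i\ip{h_i}{v_i}$. Its correlations with $g_1,\ldots,g_n$ are at most $\gamma s_n$, and $s_n<\frac{\sqrt3}2\lambda$.

If some $h_i$ equals $v_i$, the table shows that $S(h)=\frac{\sqrt3}2\lambda$ and that the maximizers are exactly the corresponding $d_i$. The step replaces one $v_i$ by $\frac12w_i$. Otherwise, if some $h_i$ equals $\frac12w_i$, then $\gamma\le\frac14$. In this case $S(h)=\frac12\sqrt{1-\tau^2}\,\lambda$ and the maximizers are exactly the corresponding $d_i'$. The step replaces one $\frac12w_i$ by $\frac\tau2u_i$. This proves the claim, and (ii) follows after $2N$ steps.

In both cases $S(h)\ge\frac{\sqrt3}4\lambda\ge\theta\|h\|$ and $|\ip h{u_i}|\le\lambda/4<S(h)$. By \eqref{input}, also $|\ip hu|\le K_0\gamma s_n\le K_0S(h)$. This proves (iii).
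\end{proof}

Fix such a block, with $N$ a power of $2$. Let $E'$ be the orthogonal complement of $u_1,\ldots,u_N$ in $E$. Enlarging $E$, we may assume that $\dim E'$ is a power of $2$. Fix an orthonormal basis of $E'$ containing $u$. Let $L>\theta^{-2}$ be a power of $2$, and put $\mathbf 1=L^{-1/2}(1,\ldots,1)\in\R^L$. Let $\nu(l)$ be the exponent of $2$ in the integer $l$, so that $\sum_{l\le n}\nu(l)\le n$.

Suppose that $X$ is a countable set and $X_0\subset X$. Suppose that each $x\in X_0$ has distinct successors $x^1,\ldots,x^N\in X\setminus\{x\}$ and a parameter $\tau(x)\in(0,\tau_0]$. Assume that there is a root $o\in X_0$ such that:

(T1) the iterated successors of $o$ lie in $X_0$ and are distinct for distinct words, including the empty word, so that they form an $N$-ary tree;

(T2) $\tau(x)\ge\tau_02^{-\nu(n+1)}$ at the vertices of depth $n$ of this tree.

Put $H=\ell^2(X)\otimes E'\otimes\R^L$. For $x\in X_0$ define an isometry $J_x:E\to H$ by
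\[
J_xh=\delta_x\otimes h\otimes\mathbf 1\quad(h\in E'),\qquad J_xu_i=\delta_{x^i}\otimes u\otimes\mathbf 1 .
\]
Let $\D$ consist of the product orthonormal basis of $H$ and the blocks $J_x\B_{\tau(x)}$, $x\in X_0$. The element $f=J_ou$ is a combination of $L$ basis vectors, so $f\in\A_0(\D)$.

\begin{Lemm}\label{Ltree}
For this $\D$ and $f$, the PGA satisfies $\|f_m\|\ge cm^{-\alpha}$ for all $m\ge1$.
\end{Lemm}

\begin{proof}
On the tree define $\lambda_o=1$ and $\lambda_{x^i}=\tau(x)\rho N^{-1/2}\lambda_x$. We prove by induction on $m$ that
\begin{equation}\label{form}
f_m=\sum_{x\in\Omega}\lambda_xJ_xh_x .
\end{equation}
Here $\Omega$ is a finite set of vertices that meets every infinite branch exactly once, and $h_x$ is a residual preceding the final vector in a run for $\B_{\tau(x)}$. For $m=0$ take $\Omega=\{o\}$.

Regard the elements of $H$ as vector-valued functions on $X$. The spaces $J_xE$, $x\in\Omega$, are supported on the disjoint sets $\{x,x^1,\ldots,x^N\}$. Hence the largest correlation of $f_m$ with the blocks at vertices of $\Omega$ is $S=\max_{x\in\Omega}\lambda_xS(h_x)>0$. We check, using Lemma~\ref{Lblock}(iii), that all other elements of $\D$ have smaller correlation.

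For a basis vector the correlation is at most $L^{-1/2}\max_x\lambda_x\|h_x\|\le L^{-1/2}\theta^{-1}S<S$. Next consider $J_zg$ with $z\in X_0\setminus\Omega$. If $z=x^i$ for some $x\in\Omega$, then $f_m$ vanishes at the successors of $z$, and
\[
|\ip{f_m}{J_zg}|\le\lambda_x|\ip{h_x}{u_i}|<S .
\]
Otherwise $f_m$ vanishes at $z$. At every point $y\in X$ we have $|\ip{f_m}{\delta_y\otimes u\otimes\mathbf 1}|<S/\tau_0$. By Lemma~\ref{Lblock}(i), again $|\ip{f_m}{J_zg}|<S$.

So the next step is a greedy step inside one block, at some $x\in\Omega$. If it produces the final vector, the term of $x$ becomes $\sum_i\lambda_{x^i}J_{x^i}u$, and we replace $x$ in $\Omega$ by its successors. This proves \eqref{form}.

Given $m\ge1$, let $n$ be the least integer with $N^n\ge2m$. At least $N^n/2$ vertices $y$ of depth $n$ have blocks that were not used in the first $m$ steps. Each such $y$ either lies in $\Omega$, with $h_y=u$, or descends from a vertex of $\Omega$. Residual norms do not increase, so $\lambda_x^2\|h_x\|^2\ge\sum_i\lambda_{x^i}^2$ for $x\in\Omega$. Also $\lambda_z^2\ge\sum_i\lambda_{z^i}^2$ at every vertex $z$. Hence $\|f_m\|^2\ge\sum\lambda_y^2$, the sum being over these unused vertices $y$. By (T2),
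\[
\lambda_y\ge\big(\tau_0\rho N^{-1/2}/2\big)^n\ge N^{-n\alpha-n/2}.
\]
Thus $\|f_m\|^2\ge\frac12N^{-2n\alpha}\ge\frac12(2Nm)^{-2\alpha}$.
\end{proof}

\paragraph{Proof of Theorem~\ref{T3}.}
In each case we specify the data of Lemma~\ref{Ltree}. The dictionary contains an orthonormal basis, which gives the lower frame bound. Once $\mu_1(\D)<\infty$ is checked, the upper frame bound follows from Schur's test.

(a) The group $\Gamma$ is not virtually nilpotent, since such groups have polynomial growth. By theorems of Duguid and McLain (see \cite[\S1]{FHTV}), it therefore has an infinite quotient $Q$ in which every element other than $e$ has an infinite conjugacy class.

Choose distinct $s_1,\ldots,s_N\in Q$. We construct $k_0,k_1,\ldots\in Q$ so that the elements
\[
z_v=k_{\nu(1)}s_{i_1}\,k_{\nu(2)}s_{i_2}\cdots k_{\nu(n)}s_{i_n},\qquad v=i_1\ldots i_n,
\]
are distinct for distinct words $v$; for the empty word $z_v=e$. Suppose that $k_0,\ldots,k_{j-1}$ have been chosen so that the elements $s_iz_v$ with $|v|<2^j$ are distinct for distinct pairs $(i,v)$. This is true for $j=0$. Let $Y_j$ be the set of these elements.

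A word with $2^j\le|v|<2^{j+1}$ is uniquely written as $v=v'i'v''$ with $|v'|=2^j-1$. Since $\nu(2^j+l)=\nu(l)$ for $0<l<2^j$,
\[
s_iz_v=(s_iz_{v'})\,k_j\,(s_{i'}z_{v''}).
\]
So the induction continues if the map $(y,z)\mapsto yk_jz$ is injective on $Y_j\times Y_j$ and its image misses $Y_j$. The second condition excludes finitely many values of $k_j$. An equality $ykz=y'kz'$ with $(y,z)\ne(y',z')$ forces $y\ne y'$ and confines $k$ to one coset of the centralizer of $y'^{-1}y$, which has infinite index. By Neumann's lemma \cite{Neu}, a group is not a union of finitely many cosets of subgroups of infinite index. Hence a suitable $k_j$ exists.

Lift all $s_i$ and $k_j$ to $\Gamma$; the $z_v$ remain distinct. Take $X=\Gamma$, $X_0=\{z_v\}$ and $o=e$. For $x=z_v$ with $|v|=n$ put
\[
x^i=xk_{\nu(n+1)}s_i,\qquad\tau(x)=\tau_02^{-\nu(n+1)}.
\]
Then (T1) and (T2) hold. Locate at $x$ the basis vectors supported at $x$ and the block $J_x\B_{\tau(x)}$. By Lemma~\ref{Lblock}(i), the value at $xk$ of an element located at $x$ has norm at most $a_0(k)$, where
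\[
a_0=\delta_e+\sum_{j\ge0}\sum_{i=1}^N2^{-j}\delta_{k_js_i}.
\]
So \eqref{loc} holds with $a(z)=\sum_ka_0(k)a_0(z^{-1}k)$. This function lies in $\ell^q(\Gamma)$ for every $q>0$, and in particular $\mu_1(\D)<\infty$.

(b) Choose $N$ distinct words $s_1,\ldots,s_N$ of equal length in the two free generators. They generate a free semigroup. Take $X=X_0=\Gamma$, $o=e$, $x^i=xs_i$ and $\tau(x)=\tau_0$. Then $\D$ is a union of finitely many orbits under left translation. Each element is orthogonal to all but a bounded number of the others, so $\mu_1(\D)<\infty$.

(c) Let $X=X_0$ be the set of dyadic intervals, with $o=[0,1)$ and $\tau(I)=\tau_0$. Let $I^1,\ldots,I^N$ be the $N$ equal parts of $I$, from left to right. Write $L\dim E'=2^r$. Identify the $2^r$ basis vectors supported at $I$, in a fixed order, with the wavelets $\psi_{I'}$, where $I'$ runs through the $2^r$ equal parts of $I$. This is a unitary map of $H$ onto $L^2(\R)$. It sends the elements located at $[0,1)$ to finitely many functions $\varphi_l$ of the required form. It sends the elements located at $2^{-j}[k,k+1)$ to the functions $2^{j/2}\varphi_l(2^j\cdot-k)$. As in (b), $\mu_1(\D)<\infty$. $\square$

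\paragraph{Proof of Corollary~\ref{C2}.}
The standard basis of $\ell^2(\Gamma)$ shows that $\alpha(\Gamma)\le1/2$, and Theorem~A gives $\alpha(\Gamma)\ge\alpha_*$. The two cases now follow from Theorem~\ref{T1} and Theorem~\ref{T3}(a). A finitely generated linear or elementary amenable group is either virtually nilpotent or contains a free semigroup on two generators \cite{Ti,Ch}. So the last statement follows from Theorem~\ref{T1} and Theorem~\ref{T3}(b). $\square$

\begin{Remar}
For $p<1$, the rate in Theorem~\ref{T1} fails for the Orthogonal Greedy Algorithm, which projects $f$ onto the span of all selected elements. In $\ell^2(\Z)\otimes\R^3$ put $e_x=\delta_x\otimes(1,1,1)/\sqrt3$. Let $\D$ consist of the standard basis and the vectors $(e_x-e_{x+1})/\sqrt2$, and let $f=e_0\in\A_0(\D)$. By induction, the residual of the orthogonal algorithm after $m$ steps is $\frac1{m+1}\sum_{x\in I}e_x$ for an interval $I$ of $m+1$ points. Indeed, since $1/\sqrt2>1/\sqrt3$, the next element is a difference at an end of $I$. Its error is thus exactly $(m+1)^{-1/2}$. By Theorem~\ref{T1}, the error of the PGA for the same $\D$ and $f$ decays faster than every power of $m$. This reverses the relation between the two algorithms that holds for general dictionaries \cite{DT,KS}.
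\end{Remar}

\end{document}
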